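# Minimax Variational Gap of Uncorrected Langevin and Hamiltonian Annealing for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncorrected annealing turns $K$ leapfrog or Langevin steps into a differentiable lower bound on a log normalizing constant. We determine how small the gap of this bound can be made for $d$-dimensional log-smooth and strongly log-concave distributions with bounded condition number. With Langevin transitions, the minimax gap is $\Theta(dK^{-1/3})$. With partial momentum refreshment, it is $\Theta(dK^{-3/5})$. Momentum therefore reduces the cost of a constant gap from $d^3$ to $d^{5/3}$ gradient evaluations. The upper bounds need no third derivative, and the faster rate is attained by jittering the step sizes. The lower bounds hold even when the annealing schedule, all $K$ step sizes and the friction are optimized with full knowledge of the target. To our knowledge, a rate for this gap was previously available only for Gaussian targets.

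## 1 Introduction

Normalizing constants are needed to compare Bayesian models and to train latent variable models. Annealed importance sampling (AIS) estimates them by moving a sample along a path of distributions from a tractable base to the target (Jarzynski, 1997; Neal, 2001). Its usual transitions contain accept-reject steps, which obstruct differentiation of the estimate. One can remove these steps and charge the discretization error to the importance weight instead. This was done for Langevin transitions by Wu, Köhler and Noé (2020) and Thin et al. (2021), and for Hamiltonian transitions by Geffner and Domke (2021) and Zhang et al. (2021).

The expected log weight is then a lower bound on the log normalizing constant, and it serves as a training objective. Its *variational gap* has two sources. Small steps leave the chain lagging behind the moving distribution. Large steps violate energy conservation, and these errors add up over the whole run because the weight never forgets them.

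We ask what the best balance between the two is, and whether momentum improves it, as experiments suggest (Geffner and Domke, 2023).

### 1.1 Related work

With exact samples at every temperature, the gap of AIS is of order $1/K$ (Grosse et al., 2013). Zhang et al. (2021) analyzed uncorrected transitions for Bayesian linear regression, where the target is Gaussian. They proved an $O(K^{-1/2})$ gap with full momentum refreshment, using the position-first form of the leapfrog integrator. We study the velocity-first form, which contains the Langevin algorithm as a special case. We know of no earlier rate for non-Gaussian targets or for partial refreshment, and of no lower bound that covers optimized tunings.

Other analyses of annealing concern different quantities. Ge, Lee and Lu (2020) and Guo, Tao and Chen (2025) bound the cost of estimating a normalizing constant to a given relative error. Son (2026) studies Langevin AIS for multimodal targets. The sampling bias of unadjusted chains without third derivatives was recently sharpened by Pedrotti and Whalley (2026) and Chen et al. (2026). Such results control the law of an iterate, whereas the gap depends on the entire path.

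Several of our tools have precedents:

- Wu, Schmidler and Chen (2022) control the energy error of one leapfrog step by comparing it with the exact Hamiltonian flow.
- Cosine perturbations of a Gaussian are hard instances for Metropolized chains in that paper, in Chewi et al. (2021) and in Lee, Shen and Tian (2021).
- Random gradient evaluation times are used by Shen and Lee (2019) and Bou-Rabee and Marsden (2022). Random step sizes are an old practice in Hamiltonian Monte Carlo (Neal, 2011).
- Pedrotti and Whalley (2026) split local errors into telescoping and martingale parts.
- The interpretation of integration error as work, and speed limits in terms of entropy production, come from statistical physics (Sivak et al., 2013; Shiraishi et al., 2018).

### 1.2 Our contribution

First, we prove gap bounds of order $dK^{-1/3}$ for Langevin transitions and $dK^{-3/5}$ with momentum. Both use explicit tunings that depend only on $K$ and the curvature bounds.

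Second, we prove matching lower bounds, with no logarithmic loss. For each $K$, a single target is hard for all tunings at once. This matters because the tuning is usually trained on the target.

| | Targets | Refreshment | Gap |
|---|---|---|---|
| Zhang et al. (2021) | Gaussian | full | $O(K^{-1/2})$ |
| this work | log-smooth, strongly log-concave | full | $\Theta(dK^{-1/3})$ |
| this work | log-smooth, strongly log-concave | partial | $\Theta(dK^{-3/5})$ |

*Table 1. Variational gap after $K$ steps. Our rates are minimax at a fixed, sufficiently large condition number.*

**Organization.** Section 2 defines the algorithm and its gap. Section 3 states the theorems and the key lemmas. Section 4 contains the main proofs, and Section 5 discusses limitations. Three technical lemmas are proved in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\mathcal N$ for the standard Gaussian law. In a divergence or a Wasserstein distance $W_2$, a random variable stands for its law. The positive constants $c,C$ may change between occurrences. They depend only on the condition number in the upper bounds and are universal in the lower bounds.

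## 2 Background and problem set-up

### 2.1 Log-concave annealing paths

Let $\mathcal A_{d,m,L}$ be the set of pairs $f_0,f_1\in C^2(\mathbb R^d)$ such that $mI\preceq\nabla^2f_i\preceq LI$ and the minimizers satisfy $m|x_0^*-x_1^*|^2\le d$. The condition number is $\kappa=L/m$. For $\beta\in[0,1]$, set
$$f_\beta=(1-\beta)f_0+\beta f_1,\qquad Z_\beta=\int e^{-f_\beta},\qquad \pi_\beta=e^{-f_\beta}/Z_\beta .$$
The base is $\pi_0$ and the target is $\pi_1$.

### 2.2 Uncorrected annealing

A *tuning* consists of a schedule $0=\beta_0\le\dots\le\beta_K=1$, step sizes $\eta_1,\dots,\eta_K\in(0,L^{-1/2}]$, and a friction $\gamma\in(0,\infty]$. For $1\le k<K$, put
$$w_k=(\eta_k+\eta_{k+1})/2,\qquad \rho_k=e^{-\gamma w_k}.$$
Set $\rho_K=0$ and $s_k=1-\rho_k^2$. Write $U_k=f_{\beta_k}$ and $H_k(x,v)=U_k(x)+|v|^2/2$.

> **Algorithm 1.** Draw $(x_0,v_0)\sim\pi_0\otimes\mathcal N$. For $k=1,\dots,K$, take a leapfrog step
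> $$p_k=v_{k-1}-\tfrac{\eta_k}2\nabla U_k(x_{k-1}),\qquad x_k=x_{k-1}+\eta_kp_k,\qquad \hat v_k=p_k-\tfrac{\eta_k}2\nabla U_k(x_k),$$
> and refresh $v_k=\rho_k\hat v_k+\sqrt{s_k}\,\zeta_k$ with a fresh $\zeta_k\sim\mathcal N$. Return
> $$\mathsf W=f_1(x_K)-f_0(x_0)+\tfrac12\sum_{k=1}^K\big(|\hat v_k|^2-|v_{k-1}|^2\big).$$

Each step needs gradients at one new point. With equal step sizes, this is uncorrected Hamiltonian annealing (Geffner and Domke, 2021). With $\gamma=\infty$, it is AIS with unadjusted Langevin transitions of step size $\eta_k^2/2$.

The estimator $e^{-\mathsf W}$ is unbiased for $Z_1/Z_0$. Its variational gap is
$$\mathrm{Gap}=\log(Z_1/Z_0)+\mathbb E\,\mathsf W .$$

### 2.3 Entropy production

We use three standard facts. If $\pi\propto e^{-f}$ with $f$ $m$-strongly convex, the Talagrand and log-Sobolev inequalities give
$$\tfrac m2W_2^2(\nu,\pi)\le \mathrm{KL}(\nu\|\pi)\le\tfrac1{2m}\mathbb E_\nu|\nabla\log(\nu/\pi)|^2.\tag{1}$$

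Let $\nu_t$ be the law of $e^{-t}v+\sqrt{1-e^{-2t}}\zeta$, with $v\sim\nu_0$ and $\zeta\sim\mathcal N$ independent. Then
$$\mathrm{KL}(\nu_t\|\mathcal N)\le e^{-2t}\mathrm{KL}(\nu_0\|\mathcal N),\qquad W_2^2(\nu_0,\nu_t)\le t\,[\mathrm{KL}(\nu_0\|\mathcal N)-\mathrm{KL}(\nu_t\|\mathcal N)].\tag{2}$$
The second inequality holds because the squared Wasserstein speed of this flow is at most its rate of entropy dissipation; see Otto and Villani (2000).

Finally, $\mathrm{Hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$ satisfies $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{\mathrm{KL}}$.

Let $\mathsf D(x,v)=\mathbb E\,\mathrm{KL}(\mathrm{law}(v\mid x)\,\|\,\mathcal N)$, and define
$$\chi_k=\mathsf D(x_k,\hat v_k),\qquad \sigma_k=\chi_k-\mathsf D(x_k,v_k),\qquad \chi_0=\sigma_0=0.$$
We call $\sigma_k$ the entropy produced by the $k$-th refreshment.

**Lemma 1.** *For every tuning, $\sigma_k\ge s_k\chi_k$ and*
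$$\mathrm{Gap}=\mathrm{KL}(x_K\|\pi_1)+\sum_{k=1}^K\sigma_k.$$

See Section 4.1 for the proof.

## 3 Main results

Define the *minimax gap* by
$$\mathcal G(K,d,m,L)=\inf_{\text{random tunings}}\ \sup_{(f_0,f_1)\in\mathcal A_{d,m,L}}\mathbb E\,\mathrm{Gap},$$
where the tuning is drawn before the run. Let $\mathcal G_\infty$ be the same quantity with $\gamma=\infty$ imposed.

**Theorem 2.** *There are $c_\kappa,C_\kappa>0$, depending only on $\kappa$, such that the following hold for all $K\ge1$ and all pairs in $\mathcal A_{d,m,L}$, with $\beta_k=k/K$.*

*(a) If $\gamma=\infty$ and $\eta_k=c_\kappa L^{-1/2}K^{-1/3}$, then $\mathrm{Gap}\le C_\kappa dK^{-1/3}$.*

*(b) Let $\gamma=2\sqrt L$, $\eta=c_\kappa L^{-1/2}K^{-2/5}$ and $\eta_k=\eta(1+u_k-u_{k-1})$, where $u_0,u_1,\dots$ are independent and uniform on $(0,1)$. Then $\mathbb E\,\mathrm{Gap}\le C_\kappa dK^{-3/5}$.*

See Sections 4.2 and 4.4 for the proof. The next theorem shows that neither rate can be improved.

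**Theorem 3.** *There are universal constants $\kappa_0,c>0$ such that, for $\kappa\ge\kappa_0$ and all $d,K\ge1$:*

*(a) some pair in $\mathcal A_{d,m,L}$ has $\mathrm{Gap}\ge cdK^{-1/3}$ for every tuning with $\gamma=\infty$;*

*(b) some pair in $\mathcal A_{d,m,L}$ has $\mathrm{Gap}\ge cdK^{-3/5}$ for every tuning.*

*In both cases the base is the Gaussian $N(0,L^{-1}I)$.*

See Section 4.7 for the proof. For fixed $\kappa\ge\kappa_0$, the two theorems give
$$\mathcal G_\infty=\Theta(dK^{-1/3}),\qquad \mathcal G=\Theta(dK^{-3/5}).$$
Thus a gap of $\varepsilon\le1$ costs $\Theta((d/\varepsilon)^3)$ steps without momentum and $\Theta((d/\varepsilon)^{5/3})$ steps with it. The same rates hold when the tuning may depend on the target.

By rescaling space, we assume $L=1$ from now on.

### 3.1 Upper bound on the gap

Place the origin at $x_0^*$, and let $g=f_1-f_0$ and $M(x,v)=\sqrt d+|x|+|v|$. Then $|\nabla f_\beta|+|\nabla g|\le CM$.

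For the potential $f_\beta$, let $\Phi_s$ be the leapfrog map with step size $s$. Let $\varphi_t(z)=(X_t,V_t)$ be the exact Hamiltonian flow, and write $G_t=\nabla f_\beta(X_t)$. For a function $\lambda$ on $[0,\infty)$, define
$$A_\lambda(z,\beta)=\int\lambda(t)\dot G_t\,dt,\qquad B_\lambda(z,\beta)=\int\lambda(t)\big(V_t\cdot\dot G_t-\tfrac12|G_t|^2\big)dt .$$

The velocity error and the energy error of a leapfrog step are integrals against the same function.

**Lemma 4.** *Let $s\le1$, $\lambda(t)=(s/2-t)\mathbf 1_{t<s}$ and $H=f_\beta+|v|^2/2$. With $M=M(z)$,*
$$\Phi_sz-\varphi_sz=(0,A_\lambda(z,\beta))+O(s^3M),\qquad H(\Phi_sz)-H(z)=B_\lambda(z,\beta)+O(s^4M^2).$$

Although $A_\lambda$ and $B_\lambda$ involve the Hessian, they are locally Lipschitz.

**Lemma 5.** *Let $\eta\le1/4$. Suppose $\lambda$ vanishes on $[4\eta,\infty)$ and has total variation at most $20\eta$. Then $|A_\lambda|\le C\eta^2M$ and $|B_\lambda|\le C\eta^2M^2$. Moreover, with $\bar M=M(z)+M(z')$ and $\Delta=|x-x'|+\eta|v-v'|+\eta\bar M|\beta-\beta'|$,*
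$$|A_\lambda(z,\beta)-A_\lambda(z',\beta')|\le C\eta\Delta,\qquad |B_\lambda(z,\beta)-B_\lambda(z',\beta')|\le C\eta\bar M\Delta.$$

Both lemmas are proved in Appendix A.

Over consecutive steps, the functions $\lambda$ of Lemma 4 form a sawtooth. The jitter in Theorem 2(b) gives this sawtooth mean zero at each fixed time. This lets us reduce the accumulated energy error to order $K\eta^4d$, and it also controls the lag.

**Lemma 6.** *Under the tuning of Theorem 2(b), with laws averaged over the step sizes, $W_2(x_k,\pi_{\beta_k})\le C\sqrt d\,K^{-3/5}$ for all $k$. Also $\mathbb EM^2\le Cd$ throughout the run.*

See Section 4.3 for the proof.

### 3.2 Lower bound on the gap

#### 3.2.1 A worst-case example

The gap is additive over product coordinates, so it suffices to treat $d=1$. Let
$$f_0(x)=\frac{x^2}2,\qquad f_1(x)=\frac{\alpha x^2}2+\phi(x),\qquad \phi(x)=\frac{\alpha}{2\xi^2}\cos(\xi x),\tag{3}$$
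where $\alpha$ is a small universal constant and $\xi$ is large. Both minimizers are zero and $\alpha/2\le f_1''\le3\alpha/2$, so we can take $\kappa_0=2/\alpha$. We have
$$U_k'(x)=\omega_kx+\beta_k\phi'(x),\qquad \omega_k=1-(1-\alpha)\beta_k,\qquad |\phi'|\le1/\xi.$$

Fix a tuning and let $\epsilon$ be its gap. Let $n$ be the last index with $\beta_n<1/2$, and call the steps $k>n$ *late*. Put
$$\theta_k=\min(1,\gamma\eta_k),\qquad \bar\chi_k=\chi_{k-1}+\chi_k .$$
Each refreshment adjacent to step $k$ has $s\ge\theta_k/2$. Hence Lemma 1 gives
$$\sum_k\theta_k\bar\chi_k\le4\epsilon.\tag{4}$$

For a large universal constant $\xi_0$, we work in one of two regimes:

- **(A)** $\gamma=\infty$, $\xi=\xi_0K^{1/3}$ and $\epsilon\le\xi^{-1}$.
- **(B)** $\xi=\xi_0K^{2/5}$ and $\epsilon\le\xi^{-3/2}$.

If the inequality on $\epsilon$ fails, the corresponding conclusion of Theorem 3 already holds.

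#### 3.2.2 Large steps and slow progress

A step longer than the scale of the perturbation cannot have Gaussian conditional velocities at both ends.

**Lemma 7.** *Every late step with $\eta_k\ge1/\xi$ satisfies $\bar\chi_k\ge c\eta_k^2/\xi^2$.*

On the other hand, a small gap requires a long late phase.

**Lemma 8.** *In regimes (A) and (B), $\max_k\mathbb Ex_k^2\le C$ and*
$$\epsilon\sum_{k>n}\theta_k\ge c,\qquad \epsilon\sum_{k>n}\eta_k^2/\theta_k\ge c.$$

See Sections 4.5 and 4.6 for the proofs. These two lemmas settle the case $\gamma=\infty$.

At moderate friction, an error is dissipated over many later steps, so we must consider time windows. In the lower bound, let $t_k=\eta_1+\dots+\eta_k$ be the time of *node* $k$. Let $\eta(t)$ be the length of the step containing $t$, and let $\tau=\min(\gamma,1/\gamma)$.

**Lemma 9.** *There are universal constants $c_1,R,\delta_1>0$ with the following property. In regime (B), suppose $\tau\ge\xi^{-1/2}$. Let $I\subset[t_n,t_K]$ be a half-open interval of length $t_*=c_1\tau$ such that*
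$$\int_I\eta(t)^2dt\le\delta_1t_*/\xi,\qquad |\{t\in I:\eta(t)<R/\xi\}|\le t_*/100.\tag{5}$$
*Then $\sum_{k:\,t_k\in I}\sigma_k\ge c\,\tau t_*\xi^{-3}$.*

This lemma is proved in Appendix B.

## 4 Proofs

### 4.1 Proof of Lemma 1

The inequality $\sigma_k\ge s_k\chi_k$ is (2), applied conditionally on $x_k$.

Let $\mathsf S$ denote differential entropy and put $S_k=\mathsf S(x_k,v_k)$. We have
$$\mathsf D(x,v)=\mathsf S(x)-\mathsf S(x,v)+\tfrac12\mathbb E|v|^2+\tfrac d2\log2\pi.$$
The leapfrog map preserves volume, so $\mathsf S(x_k,\hat v_k)=S_{k-1}$. All second moments are finite, so all these entropies are finite by induction. It follows that
$$\sigma_k=S_k-S_{k-1}+\tfrac12\mathbb E\big(|\hat v_k|^2-|v_k|^2\big).\tag{6}$$

Sum over $k$. Both $v_0$ and $v_K$ are standard Gaussians independent of their positions, so $S_K-S_0=\mathsf S(x_K)-\mathsf S(x_0)$. It remains to substitute
$$\mathsf S(x_0)=\mathbb Ef_0(x_0)+\log Z_0,\qquad \mathsf S(x_K)=\mathbb Ef_1(x_K)+\log Z_1-\mathrm{KL}(x_K\|\pi_1).\qquad\square$$

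### 4.2 Proof of Theorem 2(a)

We begin with a bound used for both parts of the theorem. Strong convexity and the identity $\mathbb E_{\pi_\beta}[x\cdot\nabla f_\beta]=d$ give $\mathbb EM^2\le Cd$ under $\pi_\beta\otimes\mathcal N$. By (1),
$$W_2(\pi_{\beta_{k-1}},\pi_{\beta_k})\le C\sqrt d/K.\tag{7}$$

Let $e_k=\mathbb E[H_k(x_k,\hat v_k)-H_k(x_{k-1},v_{k-1})]$. Then
$$\mathbb E\mathsf W=\sum_ke_k+\frac1K\sum_k\mathbb Eg(x_{k-1}).$$
Jensen's inequality gives $\log(Z_{\beta_k}/Z_{\beta_{k-1}})\le-\mathbb E_{\pi_{\beta_k}}g/K$. Since $\|\nabla^2g\|\le1$, we obtain
$$\mathbb E\,\mathrm{Gap}\le\sum_ke_k+C(\sqrt d\,\mathsf w+\mathsf w^2),\qquad \mathsf w=\max_kW_2(x_{k-1},\pi_{\beta_k}).\tag{8}$$

Now let $\gamma=\infty$ and $\eta_k=\eta\le1/4$.

*The lag.* With shared velocities, a step contracts position differences by the factor $1-m\eta^2/2$. Started from $\pi_{\beta_k}$, it ends within $W_2$ distance $C\eta^3\sqrt d$ of $\pi_{\beta_k}$, by Lemma 4 and invariance under the exact flow. Together with (7), this gives
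$$\mathsf w\le C\sqrt d\,\Big(\eta+\frac1{K\eta^2}\Big)\le C\sqrt d\,K^{-1/3}.$$
In particular, $\mathbb EM^2\le Cd$ throughout the run.

*The energy errors.* Take $\lambda$ as in Lemma 4 with $s=\eta$. The leapfrog map sends $(x_k,-\hat v_k)$ to $(x_{k-1},-v_{k-1})$. Therefore
$$e_k+e_{k+1}=\mathbb EB_\lambda((x_k,v_k),\beta_{k+1})-\mathbb EB_\lambda((x_k,-\hat v_k),\beta_k)+O(\eta^4d).$$
By (1), applied conditionally on $x_k$, the two states on the right can be coupled with equal positions and mean square velocity difference at most $2\chi_k=2\sigma_k$. Lemma 5 gives
$$e_k+e_{k+1}\le C\big(\eta^2\sqrt{d\sigma_k}+\eta^2d/K+\eta^4d\big).$$
Also $|e_1|+|e_K|\le C\eta^2d$. Summing and using Lemma 1,
$$\sum_ke_k\le C\Big(\sqrt{K\eta^4d\,\mathrm{Gap}}+\eta^2d+K\eta^4d\Big)\le\tfrac12\mathrm{Gap}+CdK^{-1/3}.$$
Substitution in (8) completes the proof. $\square$

### 4.3 Proof of Lemma 6

*The jittered grid.* In this section and the next, let $t_k=\eta(k+u_k)$, so that $\eta_k=t_k-t_{k-1}$. Define
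$$\mathrm{saw}(t)=\tfrac12(t_{k-1}+t_k)-t\qquad\text{for }t\in[t_{k-1},t_k).$$

At time $t=\eta(j+a)$, with $j\ge1$ and $0\le a<1$, this value depends only on $u_{j-1},u_j,u_{j+1}$. The mean distance from $t$ to the next grid point is
$$\eta\big[\tfrac12(1-a)^2+a(\tfrac32-a)\big]=\tfrac\eta2[1+a(1-a)].$$
This is symmetric under $a\mapsto1-a$, so it equals the mean distance to the previous grid point. Thus $\mathbb E\,\mathrm{saw}(t)=0$.

For $t\ge0$, define
$$\lambda_k(t)=\mathbb E[\mathrm{saw}(t_k+t)\mid u_0,\dots,u_k],\qquad \lambda_k^-(t)=\mathbb E[\mathrm{saw}(t_{k-1}+t)\mid u_0,\dots,u_k].$$
The preceding calculation shows that $\lambda_k$ vanishes for $t\ge2\eta$. Furthermore,
$$\lambda_k^-(t)=(\tfrac{\eta_k}2-t)\mathbf 1_{t<\eta_k}+\lambda_k(t-\eta_k)\mathbf 1_{t\ge\eta_k},\qquad \mathbb E[\lambda_k^-\mid u_0,\dots,u_{k-1}]=\lambda_{k-1}.\tag{9}$$
Both functions inherit from the sawtooth the variation bound required in Lemma 5.

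Let $\Phi$ and $\varphi$ be the leapfrog map and the exact flow of step $k$. Lemma 4 and (9) give
$$\Phi z-\varphi z=\big(0,\ A_{\lambda_k^-}(z,\beta_k)-A_{\lambda_k}(\varphi z,\beta_k)\big)+O(\eta^3M),\tag{10}$$
$$H_k(\Phi z)-H_k(z)=B_{\lambda_k^-}(z,\beta_k)-B_{\lambda_k}(\Phi z,\beta_k)+O(\eta^4M^2).\tag{11}$$
In (11) we replaced $\varphi z$ by $\Phi z$, using Lemma 5 with $\Delta\le C\eta^3M$.

*Contraction.* Since $\gamma=2$, the $k$-th refreshment splits into two halves with factors $e^{-\eta_k}$ and $e^{-\eta_{k+1}}$. Let $z_k$ be the state between them. At $k=0$, insert a half refreshment, which does not change the initial law. At $k=K$, regard the half refreshment as part of the final full one.

The passage from $z_{k-1}$ to $z_k$ is then a half refreshment, a leapfrog step and another half refreshment. The variable $u_k$ is independent of the past up to $z_{k-1}$.

For two copies with shared noise, this passage multiplies their difference by a matrix
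$$J_k=I+\eta_k\begin{pmatrix}0&I\\-\bar H&-2I\end{pmatrix}+O(\eta_k^2),\qquad mI\preceq\bar H\preceq I.$$
We use the norm $|(x,v)|_*^2=|x|^2+|x+v|^2$ of Cheng et al. (2018). With $y=x+v$, the quadratic form of the displayed block matrix in this norm is
$$-|x-y|^2-y\cdot\bar Hx\le-\tfrac m2(|x|^2+|y|^2).$$
Hence $J_k$ has operator norm at most $1-m\eta_k/4$ if $c_\kappa$ is small. The conditional mean of $\eta_k$ given the past is at least $\eta/2$.

*Comparison with an exact chain.* Start from $z_0^*=z_0$. To obtain $z_k^*$, first transport the position optimally from $\pi_{\beta_{k-1}}$ to $\pi_{\beta_k}$. Then make the same passage, with the same noise but with $\varphi$ in place of $\Phi$. Conditionally on the step sizes, $z_k^*\sim\pi_{\beta_k}\otimes\mathcal N$. Set
$$D_k=z_k-z_k^*+(0,A_{\lambda_k}(z_k^*,\beta_k)),\qquad N_k=(0,A_{\lambda_k^--\lambda_{k-1}}(z_{k-1}^*,\beta_{k-1})).$$

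A half refreshment moves the velocity of the exact chain by at most $C\sqrt{\eta d}$ in $L^2$. By Lemma 5, it changes either $A$ term in (10) by at most $C\eta^{5/2}\sqrt d$. Applying (10) along the exact chain and using (7), we find
$$D_k=J_kD_{k-1}+N_k+R_k,\qquad \|N_k\|_2\le C\eta^2\sqrt d,\qquad \|R_k\|_2\le C\sqrt d\,(\eta^{5/2}+1/K).$$

By (9), $N_k$ has conditional mean zero. Its expected inner product with $J_kD_{k-1}$ therefore involves only $J_k-I=O(\eta)$. Young's inequality gives
$$\mathbb E|D_k|_*^2\le(1-c\eta)\,\mathbb E|D_{k-1}|_*^2+Cd\Big(\eta^4+\frac1{K^2\eta}\Big).$$
Since $\|D_0\|_2\le C\eta^2\sqrt d$, we conclude that
$$\|z_k-z_k^*\|_2\le C\sqrt d\,\Big(\eta^{3/2}+\frac1{K\eta}\Big)\le C\sqrt d\,K^{-3/5}.$$
This also bounds the second moments of $z_k$, and hence those of the intermediate states. $\square$

### 4.4 Proof of Theorem 2(b)

By (11) and Lemma 6,
$$e_k=\mathbb EB_{\lambda_k^-}((x_{k-1},v_{k-1}),\beta_k)-\mathbb EB_{\lambda_k}((x_k,\hat v_k),\beta_k)+O(\eta^4d).$$

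We replace the two states by $z_{k-1}$ and $z_k$. Apply (2) conditionally on the step sizes and the position. The states before and after either half of the $j$-th refreshment can then be coupled with equal positions and mean square velocity difference at most $2\eta\sigma_j$. By Lemma 5, the replacements cost at most
$$C\eta^{5/2}\sqrt d\,\big(\sqrt{\mathbb E\sigma_{k-1}}+\sqrt{\mathbb E\sigma_k}\big).$$

Next, (9), linearity in $\lambda$ and Lemma 5 give
$$\mathbb EB_{\lambda_k^-}(z_{k-1},\beta_k)=\mathbb EB_{\lambda_{k-1}}(z_{k-1},\beta_{k-1})+O(\eta^2d/K).$$
The $B$ terms now telescope. Lemma 1 and the Cauchy–Schwarz inequality yield
$$\sum_ke_k\le C\Big(\eta^2d+K\eta^4d+\sqrt{K\eta^5d\,\mathbb E\,\mathrm{Gap}}\Big)\le\tfrac12\mathbb E\,\mathrm{Gap}+CdK^{-3/5}.$$
The expected gap is finite by the moment bounds. The result follows from (7), (8) and Lemma 6. $\square$

### 4.5 Proof of Lemma 7

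Write $\eta=\eta_k$, and let $Q(x,\cdot)$ be the density of $N(x-\eta^2U_k'(x)/2,\ \eta^2)$. Let $a$ and $b$ be the densities of $x_{k-1}$ and $x_k$. Define
$$\nu_1(x,y)=a(x)Q(x,y),\qquad \nu_2(x,y)=b(y)Q(y,x).$$
The law of $(x_{k-1},x_k)$ has divergence at most $\chi_{k-1}$ from $\nu_1$, and divergence $\chi_k$ from $\nu_2$. Thus $h=\mathrm{Hel}(\nu_1,\nu_2)$ satisfies $h^2\le2\bar\chi_k$.

Up to a function of $x$ plus a function of $y$, the log ratio $\Lambda=\log(\nu_1/\nu_2)$ equals
$$\tfrac{\beta_k}2\big(x\phi'(y)-y\phi'(x)\big).$$
Choose a multiple $l$ of $2\pi/\xi$ in $[\eta,8\eta]$. Then
$$\Lambda(x+l,y+\tfrac\pi\xi)-\Lambda(x+l,y)-\Lambda(x,y+\tfrac\pi\xi)+\Lambda(x,y)=-\beta_kl\phi'(y).$$

Put $\lambda=\alpha\eta/(40\xi)$ and $E=\{|\Lambda|>\lambda\}$. Whenever $|\sin\xi y|\ge1/2$, one of these four points belongs to $E$. This event has $\nu_1$-probability at least $1/5$, because $\mathbb E_{\nu_1}\sin^2\xi y\ge(1-e^{-2})/2$.

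Let $r=h/\lambda$. It suffices to show $r\ge c$, so assume $r\le1$. From $h^2=\mathbb E_{\nu_1}(1-e^{-\Lambda/2})^2$, we get $\nu_1(E)\le Cr^2$.

By Cauchy–Schwarz, shifting a Gaussian by a bounded number of standard deviations turns a probability $p$ into at most $C\sqrt p$. Apply this to the shift of $y$ under $\nu_1$, and then to the shift of $x$ under $\nu_2$. Each passage between $\nu_1$ and $\nu_2$ costs at most $h\le r$. Hence each of the four points belongs to $E$ with $\nu_1$-probability at most $C\sqrt r$. This gives $1/5\le C\sqrt r$. $\square$

### 4.6 Proof of Lemma 8

Let $q_k=\mathbb Ex_k^2$. By (1), applied conditionally on $x_k$, both $v=v_k$ and $v=\hat v_k$ satisfy
$$|\mathbb Ex_kv|\le\sqrt{2q_k\chi_k},\qquad \big|\|v\|_2-1\big|\le\sqrt{2\chi_k}.\tag{12}$$
Since $\mathbb E(v_k^2-\hat v_k^2)=s_k(1-\mathbb E\hat v_k^2)$, equation (6) gives
$$S_k-S_{k-1}\le\sigma_k+s_k\sqrt{2\chi_k}\le\sigma_k+\sqrt{2s_k\sigma_k}.\tag{13}$$
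We also have $s_k\le\theta_k+\theta_{k+1}$ for $k<K$.

Lemma 1 and (3) imply $\mathrm{KL}(x_K\|N(0,1/\alpha))\le\epsilon+\xi^{-2}$. For large $\xi_0$, inequality (1) and the entropy formula for this divergence give
$$q_K\ge\frac1{2\alpha},\qquad S_K\ge S_0+\tfrac12\log(1/\alpha)-\tfrac12.\tag{14}$$

*Step 1: the friction is not too small.* For $\alpha\le e^{-3}$, (13) and (14) give
$$1\le\epsilon+\sqrt{2\epsilon(1+2\gamma K)}.$$
In regime (B) we have $K\epsilon^2\le\xi^{-1/2}$, so this forces $\gamma\ge\epsilon$. In regime (A), $\gamma=\infty$. Since $\eta_k/\theta_k\le1+1/\gamma$, (4) gives
$$\sum_k\eta_k\bar\chi_k\le8.\tag{15}$$

*Step 2: second moments.* Consider an initial stretch of steps on which $\omega_k\ge\omega$. In this step, constants depend only on $\omega$. Let $y_k=(q_k-q_{k-1})/\eta_k$ and
$$b_k^-=\mathbb E[p_k^2-x_kU_k'(x_k)],\qquad b_k^+=\mathbb E[p_{k+1}^2-x_kU_{k+1}'(x_k)].$$
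The update rules give
$$y_k=2\mathbb Ex_k\hat v_k-\eta_kb_k^-,\qquad y_{k+1}=2\rho_k\mathbb Ex_k\hat v_k+\eta_{k+1}b_k^+.$$
Consequently $|y_k|+|y_{k+1}|\le C_1(1+\chi_k+q_k)$ and
$$y_{k+1}=\rho_ky_k+\rho_k\eta_kb_k^-+\eta_{k+1}b_k^+.$$

We have $p_k^2\le2\hat v_k^2+U_k'(x_k)^2/2$ and $U_k'(x)^2\le\frac32\omega_kx^2+3$, with analogous bounds for $p_{k+1}$. Together with (12), these yield
$$b_k^\pm\le C(1+\chi_k)-\omega q_k/5.$$

Set $P_k=\omega q_k/(10C_1)+\max(y_k,0)$. If $y_{k+1}\le0$, then $P_{k+1}\le P_k$. Otherwise,
$$P_{k+1}-P_k\le(\rho_k\eta_k+\eta_{k+1})\big[C(1+\chi_k)-\omega q_k/10\big]\le(\rho_k\eta_k+\eta_{k+1})\big[C(1+\chi_k)-cP_k\big].$$
In both cases,
$$P_{k+1}\le\max(P_k,C)+C(\eta_k+\eta_{k+1})\chi_k.$$
Since $P_1\le C$, (15) shows that $q_k\le C$ on the stretch.

Taking $\omega=1/2$ gives $q_k\le C_0$ for $k\le n$, with $C_0$ independent of $\alpha$. Taking $\omega=\alpha$ proves the moment bound in the lemma.

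*Step 3: entropy must increase during the late phase.* Let $n'\le n$ be the last index with $\chi_{n'}\le1$. Gaussians maximize entropy at given second moments, so $S_{n'}\le S_0+\frac12\log(6C_0)$. By (14), we can fix $\alpha$ so small that
$$S_K-S_{n'}\ge2,\qquad \sqrt{q_K}-\sqrt{q_n}\ge1.$$
For $n'<k\le n$, the increment in (13) is at most $3\sigma_k$. Therefore
$$2\le3\epsilon+\Big(2\epsilon\Big(1+2\sum_{k>n}\theta_k\Big)\Big)^{1/2},$$
which gives $\epsilon\sum_{k>n}\theta_k\ge c$.

*Step 4: the position must spread during the late phase.* With $r_k=1-\omega_k\eta_k^2/2\ge1/2$,
$$x_k=r_kx_{k-1}+\eta_kv_{k-1}+O(\eta_k^2/\xi),\qquad x_{k-1}=r_kx_k-\eta_k\hat v_k+O(\eta_k^2/\xi).$$
Compute $\mathbb Ex_kx_{k-1}$ from each identity and use (12). For $k>n$, this gives
$$|\sqrt{q_k}-\sqrt{q_{k-1}}|\le C\big(\eta_k\sqrt{\bar\chi_k}+\eta_k^2/\xi\big)\le C\big(\eta_k\sqrt{\bar\chi_k}+\xi^{-3}\big),$$
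where the last inequality uses Lemma 7. Summing and applying (4),
$$1\le C\Big(\epsilon\sum_{k>n}\eta_k^2/\theta_k\Big)^{1/2}+CK\xi^{-3}.$$
The last term is at most $1/2$ for large $\xi_0$. $\square$

### 4.7 Proof of Theorem 3

Lemma 7 and (4) give
$$\sum_{k>n,\ \eta_k\ge1/\xi}\theta_k\eta_k^2\le C\xi^2\epsilon.\tag{16}$$

**Part (a).** In regime (A), every $\theta_k$ equals one. Lemma 8 and (16) imply
$$c\le\epsilon\big(K\xi^{-2}+C\xi^2\epsilon\big)\le C\epsilon\xi.$$
Hence $\epsilon\ge cK^{-1/3}$.

**Part (b).** Suppose for contradiction that $\epsilon\le\delta\xi^{-3/2}$, where the constant $\delta\le1$ is chosen last.

Let $T'$ be the total length of the late steps with $\gamma\eta_k\le1$. We claim that
$$\tau T'\ge c/\epsilon\ge c\,\xi^{3/2}/\delta.\tag{17}$$
For $\gamma\le1$, this is the first inequality of Lemma 8. For $\gamma>1$, use the second inequality. By (16), the steps with $\theta_k=1$ contribute at most $K\xi^{-2}+C\xi^2\epsilon\le C\xi^{1/2}$ to its sum, and the others contribute at most $T'/\gamma$. This proves (17), and in particular $\gamma<\infty$.

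For any $a\ge1/\xi$, (16) gives
$$T'\le Ka+\frac{C\xi^2\epsilon}{\gamma a^2}.$$
If $\gamma\ge\xi^{1/2}$, take $a=1/\xi$. If $\gamma\le\xi^{-1/2}$, take $a=\xi^{-1/2}$. Since $K\le\xi^{5/2}$, both choices give $\tau T'\le C\xi^{3/2}$, contradicting (17) for small $\delta$. Thus $\tau\ge\xi^{-1/2}$.

Let $T=t_K-t_n\ge T'$. Since $\theta_k\ge\tau\eta_k$, (16) and (17) imply
$$\frac1T\int_{t_n}^{t_K}\eta(t)^2dt\le\frac{K\xi^{-3}+C\xi^2\epsilon}{\tau T}\le\frac{C\delta}\xi.$$
Steps shorter than $R/\xi$ occupy a fraction at most $KR/(\xi T)\le C\delta$ of the late phase.

Cut the late phase into intervals of length $t_*$. For small $\delta$, Markov's inequality shows that at least $T/(4t_*)$ of them satisfy (5). Lemmas 1 and 9 now give
$$\epsilon\ge c\tau T\xi^{-3}\ge c\xi^{-3}/\epsilon.$$
This contradicts $\epsilon\le\delta\xi^{-3/2}$ for small $\delta$. Hence $\epsilon\ge cK^{-3/5}$.

Taking $d$ independent copies of (3) proves both parts. $\square$

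## 5 Discussion

For well-conditioned log-concave paths, the minimax gap of uncorrected annealing is of order $dK^{-1/3}$ without momentum and $dK^{-3/5}$ with it. Both exponents come from the same energy cost $\eta^4d$ per step. Momentum helps because it reduces the cost of lagging from $d/(K\eta^2)$ to $d/(K\eta)$.

Several questions remain. We have not optimized the dependence on $\kappa$. Our faster upper bound uses jitter, and we do not know whether equal step sizes attain the same rate. As usual in a minimax statement, the hard target depends on $K$, so a fixed smoother target may admit a faster rate.

The lower bound covers the tunings of Section 2.2, with a given base distribution. It does not cover learned base distributions, other integrators, or learned backward kernels such as those of Doucet et al. (2022). It would be useful to know which of these changes the exponent.

## Appendix A. Lemmas for the upper bound

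### A.1 Proof of Lemma 4

For $t\le1$, Gronwall's inequality gives $|V_t|+|G_t|+|\dot G_t|\le CM$. Write $\Phi_sz=(\hat x,\hat v)$. Integration by parts gives
$$\hat x-X_s=\int_0^s(s-t)(G_t-G_0)\,dt=\int_0^s\tfrac12(s-t)^2\dot G_t\,dt=O(s^3M),$$
$$\hat v-V_s=\int_0^sG_t\,dt-\tfrac s2(G_0+G_s)+O(s^4M)=\int_0^s(\tfrac s2-t)\dot G_t\,dt+O(s^4M).$$
This proves the first assertion.

The exact flow conserves $H$, so
$$H(\Phi_sz)-H(z)=G_s\cdot(\hat x-X_s)+V_s\cdot(\hat v-V_s)+O(s^4M^2).$$
Inside the integrals, substitute $G_s=G_t+O(sM)$ and $V_s=V_t-(s-t)G_t+O(s^2M)$. Up to $O(s^4M^2)$, the energy error becomes
$$\int_0^s(\tfrac s2-t)\,V_t\cdot\dot G_t\,dt+\int_0^s\tfrac12t(s-t)\,G_t\cdot\dot G_t\,dt.$$
Integrating by parts, the second integral equals $-\frac12\int_0^s(\frac s2-t)|G_t|^2dt$. $\square$

### A.2 Proof of Lemma 5

The size bounds follow from $\int|\lambda|\le C\eta^2$.

Put $\tilde G_t=G_t-G_0$, so that $|\tilde G_t|\le C\eta M$ for $t\le4\eta$. Let primes refer to the trajectory for $(z',\beta')$. On this time interval, Gronwall's inequality gives
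$$|X_t-X_t'|\le C\Delta,\qquad |V_t-V_t'|+|G_t-G_t'|\le C\Delta/\eta.$$
In addition,
$$|\tilde G_t-\tilde G_t'|\le|X_t-X_t'|+|x-x'|+|\beta-\beta'|\,|\nabla g(X_t')-\nabla g(x')|\le C\Delta.$$

Integration by parts removes the Hessian:
$$A_\lambda=-\int\tilde G_t\,d\lambda(t),\qquad B_\lambda=-\int V_t\cdot\tilde G_t\,d\lambda(t)+\int\lambda(t)\big(G_t\cdot\tilde G_t-\tfrac12|G_t|^2\big)dt.$$
Subtract the primed expressions, and use $\int|d\lambda|\le20\eta$ and $\int|\lambda|\le C\eta^2$. $\square$

## Appendix B. Proof of Lemma 9

We express the entropy produced in $I$ through a log likelihood ratio. A finite difference isolates the oscillating part of this ratio, and a correlation argument shows that this part is not small.

The constants are chosen in the order $\alpha,c_1,R,\delta_1,\xi_0$. Shift time so that $I=[0,t_*)$, and put $\Sigma=\sum_{t_k\in I}\sigma_k$.

With $c_1\le1$, we have
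$$t_*\ge c_1\xi^{-1/2},\qquad c_1/\xi\le c_1\tau^2\le\gamma t_*\le1.$$
For small $\delta_1$, (5) implies that every step meets $I$ in length at most $t_*/100$. It also gives
$$\sum_{\text{steps inside }I}\eta_k^2\le\sqrt{\delta_1}\,t_*\xi^{-1/2}.\tag{18}$$
At a node whose two adjacent steps lie in $I$, we have $s_k\ge c\gamma w_k$.

Since $\sigma_k\ge s_k\chi_k$, averaging gives a node $a$ with $t_a\in[0.02t_*,0.1t_*]$ and $\chi_a\le C\xi\Sigma$. Let $b$ be the last node in $I$, and let $X=(x_a,\dots,x_b)$ have law $Q$. All velocities appearing below are functions of $X$.

### B.1 A likelihood ratio

Let $\mu_k$ be the density of $(x_k,v_k)$. Define a law $P$ by drawing $(x_{b-1},v_{b-1})\sim\mu_{b-1}$ and running the algorithm backwards, with the same refreshment kernels and the inverse leapfrog maps. Volume preservation and reversibility of the refreshments give
$$\Lambda:=\log\frac{dQ}{dP}=\log\frac{\mu_a(x_a,v_a)}{\mu_{b-1}(x_{b-1},v_{b-1})}+\frac12\sum_{k=a+1}^{b-1}(\hat v_k^2-v_k^2).\tag{19}$$
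By (6), $\mathbb E_Q\Lambda\le\Sigma$. Also $\mathbb E_Qe^{-\Lambda}=1$. Since $u+e^{-u}-1\ge c\min(1,u^2)$, it follows that $\mathbb E_Q\min(1,\Lambda^2)\le C\Sigma$.

Let $F=\min(\sqrt\xi,\xi|\Lambda|)$. Let $\tilde Q$ be the forward law obtained by replacing $v_a$ with an independent standard Gaussian. Then $\mathrm{Hel}(Q,\tilde Q)^2\le\chi_a$, and so
$$\|F\|_{L^2(\tilde Q)}\le\|F\|_{L^2(Q)}+\sqrt{\xi\chi_a}\le C\xi\sqrt\Sigma.\tag{20}$$

### B.2 Removing the force and shifting the path

Define a reference law $Q^\circ$ as follows. Draw $x_a$ from its true law conditioned on $|x_a|\le C$. By Lemma 8, we may choose $C$ so that this event has probability at least $1/2$. Independently draw $p_{a+1}\sim\mathcal N$, and set
$$p_{k+1}=\rho_kp_k+\sqrt{s_k}\,\zeta_k,\qquad x_k=x_{k-1}+\eta_kp_k.$$
The $p_k$ are jointly Gaussian and centered, with all covariances in $[e^{-1},1]$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[0.2,0.9]$ and equals one on $[0.3,0.8]$. Put $h_k=(\pi/\xi)\psi(t_k/t_*)$. This shift vanishes at the nodes $a,a+1,b-1,b$. Its slopes $\dot h_k=(h_k-h_{k-1})/\eta_k$ satisfy
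$$|\dot h_k|\le\frac C{\xi t_*},\qquad |\dot h_{k+1}-\rho_k\dot h_k|\le\frac{Cw_k}{\xi t_*^2}.$$

For $|j|\le2$, let $Q_j$ be the law of $X+jh$ when $X\sim Q^\circ$. Under both $Q_j$ and $\tilde Q$, each successive velocity is conditionally Gaussian, with the same variance. Let $\mathcal E$ be the sum of the squared differences of the conditional means, each divided by its variance. In terms of the unshifted velocities,
$$\mathcal E\le C+\frac C{\gamma\xi^2t_*^3}+C'\frac{t_*}\gamma\Big(\sum\eta_k|p_k|\Big)^2\le C+C't_*\sum\eta_kp_k^2.$$
Here $C'$ does not depend on $c_1$, and we used $t_*\le\gamma$ and $\gamma\xi^2t_*^3\ge c_1^3$. For small $c_1$, Jensen's inequality gives $\mathbb Ee^{10\mathcal E}\le C$.

Under $Q_j$, we have $dQ_j/d\tilde Q\le2e^{\mathcal M+\mathcal E/2}$. Here $\mathcal M$ is a martingale with conditionally Gaussian increments and total conditional variance $\mathcal E$. Since $\mathbb Ee^{4\mathcal M-8\mathcal E}=1$, Cauchy–Schwarz gives
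$$\mathbb E_{\tilde Q}(dQ_j/d\tilde Q)^3\le4\,\mathbb E_{Q_j}e^{2\mathcal M+\mathcal E}\le4(\mathbb E_{Q_j}e^{10\mathcal E})^{1/2}\le C.$$

From now on, all expectations and norms refer to $Q^\circ$. Hölder's inequality and (20) imply
$$\|F(X+jh)\|_{4/3}\le C\xi\sqrt\Sigma,\qquad |j|\le2.\tag{21}$$

### B.3 Isolating the oscillation

Put $\ell_k=\frac12(\beta_k\eta_kp_k+\beta_{k+1}\eta_{k+1}p_{k+1})$. The leapfrog formulas give
$$\tfrac12(\hat v_k^2-v_k^2)=(\text{a quadratic form in }X)-\ell_k\phi'(x_k)+O\big((\eta_k^2+\eta_{k+1}^2)(1+|x_k|)/\xi\big).$$

Consider the fourth difference
$$\mathcal D=\xi\sum_{j=-2}^2(-1)^j\binom4{j+2}\Lambda(X+jh).$$
It removes the quadratic forms and the endpoint terms in (19). What remains is
$$\mathcal D=\tfrac\alpha2\mathcal R+\mathrm{Err},\qquad \mathcal R=\sum_km_k\ell_k\sin(\xi x_k),\qquad m_k=16\sin^4(\xi h_k/2).$$
The shifts of the $\ell_k$ contribute at most $C/\xi$ to the error. Together with (18), this gives
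$$\|\mathrm{Err}\|_4\le C/\xi+C\sqrt{\delta_1}\,t_*\xi^{-1/2}.$$
In particular, $\|\mathcal D\|_4\le C$.

Now
$$|\mathcal D|\le\min(\sqrt\xi,|\mathcal D|)+|\mathcal D|^3/\xi\le6\sum_jF(X+jh)+|\mathcal D|^3/\xi.$$
Therefore (21) yields
$$\|\mathcal R\|_{4/3}\le C\big(\xi\sqrt\Sigma+\xi^{-1}+\sqrt{\delta_1}\,t_*\xi^{-1/2}\big).\tag{22}$$

### B.4 A correlated test function

Let $\mathcal J$ be the set of steps contained in $[0.3t_*,0.8t_*]$ that have length at least $R/\xi$, where $R\ge2$. Their total length is at least $0.4t_*$, and there are at most $\xi t_*$ of them. For $j\in\mathcal J$, set
$$t_j'=t_{j-1}+1/\xi,\qquad x_j'=x_{j-1}+p_j/\xi,\qquad Y=\sum_{j\in\mathcal J}e^{-i\xi x_j'}.$$
We claim that
$$|\mathbb E[\mathcal RY]|\ge ct_*,\qquad \mathbb E|Y|^4\le C(\xi t_*)^2(\gamma t_*)^{-1/2}.\tag{23}$$

*The correlation.* Condition on $x_a$ and expand each sine into two exponentials. For centered jointly Gaussian $\ell$ and $Z$, we use
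$$\mathbb E[\ell e^{iZ}]=i\,\mathrm{Cov}(\ell,Z)\,e^{-\mathrm{Var}(Z)/2}.$$

The phases $\xi(x_k+x_j')$ have variance at least $c(\xi t_*)^2$. Their total contribution is at most $Ct_*(\xi t_*)^2e^{-c(\xi t_*)^2}$. This is negligible compared with $t_*$, since $\xi t_*\ge c_1\sqrt\xi$.

For the phase $\xi(x_k-x_j')$, put $u=\xi(t_k-t_j')$. All velocity covariances lie in $[e^{-1},1]$, and all $\beta_k$ in the window lie in $[1/2,1]$. Hence the contribution is real, has the sign of $u$, and has magnitude between
$$c\,m_kw_k|u|e^{-u^2/2}\quad\text{and}\quad m_kw_k|u|e^{-u^2/6}.$$

The terms with $k=j-1$ have $u=-1$, $m_k=16$ and $w_k\ge\eta_j/2$. They sum to at most $-ct_*$.

Every positive term has $u\ge R-1$. For fixed $k$, the values of $u$ are separated by at least one. The positive terms therefore sum to at most $Ct_*e^{-cR^2}$. Choosing $R$ large proves the first claim.

*The fourth moment.* Expanding $\mathbb E|Y|^4$ gives a sum of terms
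$$\exp\big(-\tfrac12\xi^2\,\mathrm{Var}(x'_{j_1}+x'_{j_2}-x'_{j_3}-x'_{j_4})\big).$$
Replacing each $x_j'$ by $x_{j-1}$ changes the standard deviation by at most $4/\xi$. Each term is thus at most $Ce^{-\xi^2\mathcal V/4}$, where $\mathcal V$ is the variance after replacement. The available nodes are separated by at least $1/\xi$.

Order the four nodes. Let $g_1,g_2,g_3\ge0$ be the successive time gaps and $\Delta_1,\Delta_2,\Delta_3$ the corresponding displacements. Up to sign, the combination of positions is one of
$$\Delta_1+2\Delta_2+\Delta_3,\qquad \Delta_1+\Delta_3,\qquad \Delta_1-\Delta_3.$$

In the first two cases, positivity of the covariances gives $\mathcal V\ge c(g_1^2+g_3^2)$. These cases contribute at most $C(\xi t_*)^2$.

In the third case, we write $e^{-\xi^2\mathcal V/4}$ as a product of two equal factors and bound them separately.

- Fix the last three nodes. Two choices of the first node satisfy $\|\Delta_1-\Delta_1'\|_2\ge c|g_1-g_1'|$. Hence at most $C(1+r)$ choices have $\xi\sqrt{\mathcal V}\le r$, and the sum of $e^{-\xi^2\mathcal V/8}$ over the first node is at most $C$.
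- Each refreshment from the second node through the third is independent of $\Delta_1$ and contributes variance at least $cs_kg_3^2$ to $\Delta_3$. The weights $w_k$ of these nodes sum to at least $g_2+1/\xi$. Hence $\mathcal V\ge c\gamma g_3^2(g_2+1/\xi)$.

Summing over the first and fourth nodes therefore gives at most $C[\gamma(g_2+1/\xi)]^{-1/2}$. Summing this over the third node gives at most $C\xi t_*(\gamma t_*)^{-1/2}$. There are at most $\xi t_*$ choices of the second node, which proves (23).

### B.5 Conclusion

By Hölder's inequality, (23) and $\gamma t_*\ge c\tau^2$,
$$\|\mathcal R\|_{4/3}\ge\frac{|\mathbb E[\mathcal RY]|}{\|Y\|_4}\ge c\,\xi^{-1/2}\tau^{3/4}.$$
The right side is at least $c\xi^{-7/8}$ and also at least $ct_*\xi^{-1/2}$. For small $\delta_1$ and large $\xi_0$, it therefore absorbs the last two terms in (22). We conclude that
$$\Sigma\ge c\,\xi^{-3}\tau^{3/2}\ge c\,\tau t_*\xi^{-3}.\qquad\square$$
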